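# Limits of Local Predictions in Power System Voltage Control: The Cost of Conductor Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverter that predicts its own net load can compensate for it in advance. Where the $r/x$ ratio of the lines changes, however, the correct compensation also depends on loads that the inverter does not see. This paper asks whether local predictions can nevertheless replace shared ones. We consider a known, linearized radial feeder with unlimited reactive power and bounded load ramps. Predictions and voltage readings are accurate to $\varepsilon$, and performance is the worst-case voltage deviation after a transient. Shared predictions give a deviation of order $\varepsilon$.

Suppose that the ratio changes at $M\ge1$ buses. Local one-step predictions leave a deviation that does not vanish with $\varepsilon$. Local two-step predictions achieve $O(\varepsilon^{1/(M+1)})$, by signaling through the voltage itself. When these buses lie on a trunk of uniform ratio, we prove that this order is optimal among all local controllers and all finite prediction horizons. On any feeder with $m\ge1$ such buses on a path from the substation, the deviation is $\Omega(\varepsilon^{2/(m+2)})$. For the largest such $m$, longer predictions attain an exponent of order $1/m$, provided that boundedly many ratios meet at each bus.

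## I. Introduction

Most distribution feeders have no real-time communication, so inverters regulate voltage from local measurements. Typical rules respond to the local active power [2] or the local voltage [3], and their gains can now be tuned locally as well [4]. Cui, Xie, Low, Wierman and Zhang [1] add local load predictions to such rules. They split the matrix $\mathbf X^{-1}\mathbf R$, which maps active injections to the reactive injections that cancel them, into diagonal and off-diagonal parts. The diagonal part is handled locally. The off-diagonal part is handled only as far as remote loads correlate with local features, and the remainder is treated as a disturbance.

Existing limits on local control do not say whether this remainder is unavoidable. A broad class of local rules can settle at infeasible equilibria [5]. Static decentralized policies obey rate-distortion bounds [6]. Other work studies control over dedicated links with few bits [7], or the interplay of prediction errors and communication range [8]. These results do not cover controllers that pass their predictions to one another through the grid.

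Such controllers cannot be ignored. Signaling through the plant is central to decentralized control [9]–[11], and converters in DC microgrids can exchange data by modulating the bus voltage [12]. Here the signal is itself a voltage deviation, and the buses must share the feeder that carries it. This leads to the question of this paper: *can local predictions replace shared ones, and what accuracy does that require?*

The answer is governed by the *transition buses*, where lines of different $r/x$ ratios meet. Let $M\ge1$ be their number, $m$ the largest number on a path from the substation, and $\kappa$ the largest number of distinct ratios at one bus. In the linearized model of Section II, with prediction and meter errors at most $\varepsilon$, our contributions are as follows.

1. We bound every local controller, with arbitrary nonlinearity, memory and finite prediction horizon. Its worst-case deviation is $\Omega(\varepsilon^{2/(m+2)})$, even if the predictions are exact (Theorem 1).
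2. We show that one-step predictions leave a constant deviation, whereas two-step predictions achieve $O(\varepsilon^{1/(M+1)})$ (Proposition 1 and Theorem 2). This order is optimal when all transition buses lie on a trunk of uniform ratio (Corollary 1).
3. We attain the exponent $1/(2(\kappa^2-1)m+1)$ on every radial feeder, using a horizon of $4(\kappa+1)m$ steps (Theorem 3). For bounded $\kappa$, the best exponent therefore has order $1/m$, whatever the number of buses.

Our controllers borrow three ideas from communication theory: modulo precoding against known interference [13], decoding sums of messages [14], and canceling interference through linear relaying [15]. The lower bound uses a Kron reduction [16]. To our knowledge, the resulting limits for voltage control are new.

Section II formulates the problem, and Section III identifies the nonlocal term. Section IV proves the lower bound, and Section V constructs the controllers. Section VI gives examples, and Section VII concludes.

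## II. Model and Problem Formulation

### A. Notation

Vectors and matrices are bold. The norm $\|\cdot\|$ is the maximum norm or its induced matrix norm, $\mathbf e_k$ is a standard basis vector, and $H$ is Shannon entropy. Asymptotic notation refers to $\varepsilon\to0$, with constants that depend only on the feeder.

### B. Model

The feeder is a tree with substation $0$ and buses $1,\dots,n$. Different feeders leaving the substation do not interact, so we let bus $1$ be its only child. The line from the parent $\pi(i)$ to bus $i$ has resistance $r_i>0$, reactance $x_i>0$ and ratio $\rho_i=r_i/x_i$. We write $j\succeq i$ if $j$ belongs to the subtree rooted at $i$, which includes $i$.

Let $p_i,q_i$ be the active and reactive injections, and let $P_i,Q_i$ be their sums over that subtree. In the LinDistFlow model [17], the voltage deviations satisfy $v_0=0$ and

$$v_i-v_{\pi(i)}=x_i(Q_i+\rho_iP_i).\tag{1}$$

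With $\mathbf B_{ij}=1$ for $j\succeq i$ and $\mathbf B_{ij}=0$ otherwise, this reads

$$\mathbf v=\mathbf R\mathbf p+\mathbf X\mathbf q,\qquad \mathbf R=\mathbf B^\top\operatorname{diag}(\mathbf r)\mathbf B,\qquad \mathbf X=\mathbf B^\top\operatorname{diag}(\mathbf x)\mathbf B.\tag{2}$$

The matrix $\mathbf X^{-1}$ is the Laplacian with line weights $1/x_i$, with the substation's row and column removed.

Following the incremental load model of [1], let $\mathbf p(0)=\mathbf q(0)=\mathbf 0$ and

$$p_i(t+1)=p_i(t)+f_i(t)+\Delta_i(t),\qquad y_i(t)=v_i(t)+\nu_i(t).\tag{3}$$

Here $f_i$ is the predicted increment and $y_i$ is the meter reading. All sequences with $|f_i|\le1$ and $|\Delta_i|,|\nu_i|\le\varepsilon$ are admissible, where $0<\varepsilon\le1$. In particular, no correlation between buses is assumed.

### C. Optimal local voltage control

A *local controller with horizon* $h\ge1$ chooses $q_i(t+1)$ as a deterministic function of

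$$\big(y_i(s),p_i(s)\big)_{s\le t}\quad\text{and}\quad\big(f_i(s)\big)_{s\le t+h-1}.$$

The function is otherwise arbitrary, and may depend on $t$, $\varepsilon$ and the whole feeder model. Reactive power is unlimited. The adaptive law of [1], with the bus's own prediction as its basis function, has horizon $h=1$.

A controller *achieves* $V$ if there is a time $t_0$ such that $\|\mathbf v(t)\|\le V$ for all $t>t_0$ and all admissible sequences. Let $V_h(\varepsilon)$ be the infimum of the achievable values. It is nonincreasing in $h$.

## III. Local and Nonlocal Injections

Let $\mathbf D=\mathbf X^{-1}\mathbf R=\mathbf B^{-1}\operatorname{diag}(\boldsymbol\rho)\mathbf B$, and let $\mathbf D^o$ be its off-diagonal part. Then

$$\mathbf X^{-1}\mathbf v=\mathbf q+\mathbf D\mathbf p,\qquad(\mathbf D\mathbf p)_i=\rho_ip_i+\sum_{c:\,\pi(c)=i}(\rho_i-\rho_c)P_c.\tag{4}$$

Call $i$ a *transition bus* if it has a child $c$ with $\rho_c\ne\rho_i$. These buses index the nonzero rows of $\mathbf D^o$. The numbers $M$, $m$ and $\kappa$ are as defined in Section I.

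If loads and predictions are shared, the choice $\mathbf q(t+1)=-\mathbf D(\mathbf p(t)+\mathbf f(t))$ achieves $\|\mathbf R\|\varepsilon$. This is optimal, because $\boldsymbol\Delta(t)=\pm\varepsilon\mathbf 1$ is unknown when $\mathbf q(t+1)$ is chosen. For $M=0$ this controller is already local, so we assume $M\ge1$ from now on.

**Proposition 1 (One-step predictions).** *For every $\varepsilon$,*

$$V_1(\varepsilon)\ge\max_i\frac{\sum_j|\mathbf D^o_{ij}|}{\sum_j|(\mathbf X^{-1})_{ij}|}>0.$$

*Proof.* Fix $i$, set all errors to zero, and keep the loads at zero up to a time $t\ge t_0$. Compare the two continuations $f_j(t)=\pm\operatorname{sign}(\mathbf D^o_{ij})$. Both have $f_i(t)=0$, so $q_i(t+1)$ is the same in both. By (4),

$$(\mathbf X^{-1}\mathbf v(t+1))_i=q_i(t+1)\pm\sum_j|\mathbf D^o_{ij}|.$$

One of these two values has magnitude at least $\sum_j|\mathbf D^o_{ij}|$. ∎

With a longer horizon, a bus can announce a load change before it happens, and this argument fails. The next section bounds what such announcements can accomplish.

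## IV. Limits of Local Controllers

### A. Lower bound

Let $\Pi$ be a path from $i_0=0$ whose transition buses are $i_1,\dots,i_m$ in order, ending at $i_m$. Let $\chi_k$ be the total reactance between $i_{k-1}$ and $i_k$. Let $\delta$ be the smallest nonzero value of $|\rho_{\pi(c)}-\rho_c|$ over $c\neq1$. Define

$$\Lambda=\|\mathbf X^{-1}\|,\qquad K=\max\Big\{3,\ 1+\frac{2\Lambda}{\delta},\ 1+8\Lambda\max_k\chi_k\Big\}.$$

**Theorem 1.** *For every finite $h$ and every $\varepsilon\in(0,1]$,*

$$V_h(\varepsilon)+\varepsilon\ge K^{-4}\varepsilon^{2/(m+2)}.\tag{5}$$

*If all lines of $\Pi$ have the same ratio, then*

$$V_h(\varepsilon)+\varepsilon\ge K^{-2}\varepsilon^{1/(m+1)}.\tag{6}$$

*Both bounds remain true when the predictions are exact.*

The constant $K$ involves only local line data, so it need not grow with $n$ or $m$. The idea is that each transition bus must learn a remote load from its own meter. Its meter can in turn be reconstructed from the meters at the ends of $\Pi$ and suitable load information. The end meters must therefore carry information for all $m$ buses at once.

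### B. Loads and meter errors

Fix a controller that achieves $V$ after time $t_0$. Call $i_1,\dots,i_m$ *marked*.

Call $k$ a *through index* if $k<m$ and the line of $\Pi$ leaving $i_k$ has a ratio different from $\rho_{i_k}$. In that case put $j_k=i_k$. Otherwise call $k$ a *side index*, and let $j_k$ be a child of $i_k$ off $\Pi$ with $\rho_{j_k}\ne\rho_{i_k}$.

Only the loads $z_k=p_{j_k}$ will be nonzero. Put $Z_k=z_k+\dots+z_m$ and $Z_{m+1}=0$. By (4), $(\mathbf D\mathbf p)_b=\rho_bp_b$ at every unmarked bus $b$, and

$$(\mathbf D\mathbf p)_{i_k}=\begin{cases}\rho_{i_k}z_k+c_kZ_{k+1},&k\text{ through},\\ c_kz_k,&k\text{ side},\end{cases}\qquad|c_k|\ge\delta.\tag{7}$$

The loads are zero up to time $t_0+h$. For the next $T$ steps, the values $z_k(t)$ are independent and uniform on $\varepsilon\mathbb Z\cap[0,1]$. Afterwards they are constant. The predictions are exact.

To define the meter errors, let $\boldsymbol\psi_k$ equal $1$ at $i_k$ and $0$ at the other $i_l$, including $i_0$. Extend it linearly in reactance along $\Pi$, and constantly along each branch leaving $\Pi$. Then $\mathbf X^{-1}\boldsymbol\psi_k$ vanishes at unmarked buses.

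Let $Y_k(t)$ be $v_{i_k}(t)$ rounded to $\varepsilon\mathbb Z$, and set

$$\boldsymbol\nu(t)=\sum_{k=1}^m\big(Y_k(t)-v_{i_k}(t)\big)\boldsymbol\psi_k.$$

This is admissible because $\boldsymbol\psi_k\ge0$ and $\sum_k\boldsymbol\psi_k\le\mathbf 1$. The reading at $i_k$ is $Y_k$. Put $Y_0=Y_{m+1}=0$.

All readings and actions up to time $t_0$ are deterministic. Below, $z_k$, $Z_k$ and $Y_k$ denote the sequences on the following $\tau=h+T$ steps. Define

$$L=H(z_k)\ge T\log\frac1\varepsilon,\qquad\beta=\tau\log\frac{K(V+\varepsilon)}{\varepsilon},\qquad\beta_0=\tau\log K.$$

**Lemma 1.** *The following bounds hold.*

*(a) $H(Y_k)\le\beta$.*

*(b) $H(z_k\mid Y_k)\le\beta$ for a side index, and $H(Z_{k+1}\mid Y_k,z_k)\le\beta$ for a through index.*

*(c) Given $(Y_k,z_k,Z_{k+1})$ and one of $Y_{k-1},Y_{k+1}$, the other has conditional entropy at most $\beta_0$. For a side index, $Z_{k+1}$ may be omitted.*

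*Proof.* (a) Each reading lies in $\varepsilon\mathbb Z$ and has magnitude at most $V+\varepsilon$. It therefore takes at most $3(V+\varepsilon)/\varepsilon$ values.

(b) By (4), $|q_{i_k}+(\mathbf D\mathbf p)_{i_k}|\le\Lambda V$. The action $q_{i_k}$ is a function of $Y_k$ for a side index, and of $(Y_k,z_k)$ for a through index. By (7), each sample of the unknown sequence is confined to an interval of length $2\Lambda V/\delta$. This leaves at most $K(V+\varepsilon)/\varepsilon$ values.

(c) At each unmarked bus $b$, our choice of errors gives $(\mathbf X^{-1}\mathbf y)_b=q_b+\rho_bp_b$. Delete $i_0,\dots,i_m$ from the tree, and consider a remaining component. The corresponding principal submatrix of $\mathbf X^{-1}$ is positive definite. The component's readings at time $t$ are thus determined by its injections and the adjacent $Y_l(t)$. By induction on $t$, its actions at time $t$ are functions of its load sequences and the adjacent $Y_l$ before time $t$.

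The vector $\boldsymbol\psi_k$ is supported on $i_k$ and the components adjacent to $i_k$, where the only load is $z_k$. Multiplying the first equation of (4) by $\boldsymbol\psi_k^\top$ therefore gives

$$\frac{Y_k(t)-Y_{k-1}(t)}{\chi_k}+\frac{Y_k(t)-Y_{k+1}(t)}{\chi_{k+1}}=G_k(t)+c_kZ_{k+1}(t)+\theta_k(t).\tag{8}$$

The second fraction is absent for $k=m$, and the term $c_kZ_{k+1}$ is absent for a side index. The quantity $G_k(t)$ is a function of $z_k$ and of $Y_{k-1},Y_k,Y_{k+1}$ before time $t$. The rounding error satisfies $|\theta_k(t)|\le4\Lambda\varepsilon$, since $1/\chi_l\le\Lambda$ for all $l$.

Given the conditioning and its own past, the unknown reading at time $t$ lies in an interval of length $8\Lambda\varepsilon\max_l\chi_l$. It has at most $K$ possible values. The chain rule over time proves (c). ∎

### C. Proof of Theorem 1

Define

$$a_k=H(z_k\mid Y_k,Z_k),\qquad b_k=H(z_k\mid Y_k,Z_{k+1}).$$

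We apply the chain rule in each direction along $\Pi$.

First reveal the variables in the order $Y_1,Z_1,z_1,Y_2,z_2,\dots,Y_m,z_m$. When $z_k$ is revealed, $Y_k$ and $Z_k$ are known. The next reading then costs at most $\beta_0$ by Lemma 1(c). The loads have joint entropy $mL$, and $H(Z_1)\le L+T\log m$. Hence

$$mL\le\beta+L+T\log m+(m-1)\beta_0+\sum_ka_k.\tag{9}$$

Next reveal them in the order $Y_m,z_m,Y_{m-1},z_{m-1},\dots,Y_1,z_1$. This gives

$$mL\le\beta+(m-1)\beta_0+\sum_kb_k.\tag{10}$$

For a side index, $a_k\le L$ and $b_k\le\beta$. For a through index, $a_k=H(Z_{k+1}\mid Y_k,Z_k)\le H(Z_{k+1}\mid Y_k)$. Therefore

$$a_k+b_k\le H(z_k,Z_{k+1}\mid Y_k)\le H(z_k)+H(Z_{k+1}\mid Y_k,z_k)\le L+\beta.$$

The index $m$ is a side index, and $a_m=0$ because $Z_m=z_m$. Adding (9) and (10) yields

$$mL\le(m+2)\beta+2(m-1)\beta_0+T\log m.$$

Divide by $T$, let $T\to\infty$, and use $\log m\le m\log K$. We obtain

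$$m\log\frac1\varepsilon\le(m+2)\log\frac{V+\varepsilon}{\varepsilon}+4m\log K,$$

which implies (5).

If $\Pi$ has a uniform ratio, every index is a side index. Revealing $Y_1,z_1,Y_2,z_2,\dots,Y_m,z_m$ then gives $mL\le(m+1)\beta+(m-1)\beta_0$. In the limit,

$$m\log\frac1\varepsilon\le(m+1)\log\frac{V+\varepsilon}{\varepsilon}+2m\log K,$$

which implies (6). ∎

## V. Design of Signaling Controllers

### A. Two-step predictions

The first controller assigns one voltage scale to each transition bus. At that scale, the contributions of all buses add up to the nonlocal term that the transition bus will need next.

**Theorem 2.** *On every radial feeder, $V_2(\varepsilon)=O(\varepsilon^{1/(M+1)})$.*

Together with (6) and monotonicity in $h$, this determines the optimal order for a uniform trunk with laterals of other uniform conductors.

**Corollary 1.** *Suppose that all $M$ transition buses lie on one path from the substation whose lines have the same ratio. Then, for every finite $h\ge2$,*

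$$V_h(\varepsilon)=\Theta\big(\varepsilon^{1/(M+1)}\big).$$

The proof of Theorem 2 follows.

*Proof.* List the transition buses as $i_1,\dots,i_M$. Put

$$\lambda=\varepsilon^{1/(M+1)},\qquad\mathbf w(t)=\mathbf D^o\mathbf p(t),\qquad a=2\|\mathbf D^o\|.$$

Then $\|\mathbf w(t+1)-\mathbf w(t)\|\le a$. At time $t$, bus $j$ holds an estimate $\hat w_j(t+1)$. This estimate is zero initially, and always zero if $j$ is not a transition bus.

Bus $j$ forms the predictions $\hat p_j=p_j(t)+f_j(t)$ and $\check p_j=\hat p_j+f_j(t+1)$. It starts from

$$q_j^{(0)}=-\rho_j\hat p_j-\hat w_j(t+1).$$

For $k=1,\dots,M$, it lets $q_j^{(k)}$ be the smallest number at least $q_j^{(k-1)}$ satisfying

$$\mathbf R_{i_kj}\hat p_j+\mathbf X_{i_kj}q_j^{(k)}\equiv\frac{\lambda^k}{8a}\mathbf D^o_{i_kj}\check p_j\pmod{\lambda^k}.\tag{11}$$

It applies $q_j(t+1)=q_j^{(M)}$. Every entry of $\mathbf X$ is at least $x_1$, so the $k$-th adjustment is smaller than $\lambda^k/x_1$.

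Sum (11) over $j$. The later adjustments contribute $O(\lambda^{k+1})$. So do the prediction and meter errors, since $\varepsilon=\lambda^{M+1}$. Thus

$$8a\lambda^{-k}y_{i_k}(t+1)\equiv w_{i_k}(t+2)+\theta\pmod{8a},\qquad|\theta|\le C\lambda,\tag{12}$$

where $C$ depends only on the feeder. At time $t+1$, bus $i_k$ takes $\hat w_{i_k}(t+2)$ to be a number in this residue class closest to $\hat w_{i_k}(t+1)$.

Let $\varepsilon$ be small enough that $C\lambda\le a$. Suppose that $\|\hat{\mathbf w}(t+1)-\mathbf w(t+1)\|\le a$, as is true for $t=0$. The candidate $w_{i_k}(t+2)+\theta$ is then within $3a$ of the previous estimate. Candidates are $8a$ apart, so this one is selected.

By induction, the estimation error is at most $C\lambda$ from time $2$ on. For $t\ge1$,

$$\mathbf v(t+1)=\mathbf R\big(\mathbf p(t+1)-\hat{\mathbf p}\big)+\mathbf X\big(\mathbf D^o\hat{\mathbf p}-\hat{\mathbf w}(t+1)+\mathbf q^{(M)}-\mathbf q^{(0)}\big)=O(\lambda).$$

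∎

### B. Longer predictions

Theorem 2 pays for every transition bus, even for buses on different branches. Theorem 1 charges only for those on one path. With longer predictions, different branches can be served at the same time.

**Theorem 3.** *On every radial feeder, if $h\ge4(\kappa+1)m$, then*

$$V_h(\varepsilon)=O\big(\varepsilon^{1/(2(\kappa^2-1)m+1)}\big).$$

For bounded $\kappa$, this exponent and the one in (5) agree up to a constant factor.

The proof has three parts. We first remove the effect of the loads from one linear combination of each bus's readings. We then use these combinations to compute subtree sums. Finally, we send quantized predictions through these sums.

### C. Removing the loads from the readings

Let $N=\kappa+1$. Let $\mathcal L$ be the group of $N\times N$ lower triangular matrices with unit diagonal. Let $\mathcal H$ be the set of $N\times N$ matrices with ones on the superdiagonal and zeros above it. The set $\mathcal H$ is preserved by adding multiples of $\mathbf I$, and by left or right multiplication by elements of $\mathcal L$.

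**Lemma 2.** *Let $\mathbf A\in\mathcal H$ be singular, let $\boldsymbol\ell$ be a row vector with last entry $1$, and let $\Gamma$ be a set of at most $N-2$ nonzero reals. There is $\mathbf U\in\mathcal L$ such that $\boldsymbol\ell\mathbf U^{-1}\mathbf A=\mathbf 0$ and every element of $\Gamma$ is an eigenvalue of $\mathbf U^{-1}\mathbf A$.*

*Proof.* The first $N-1$ rows of $\mathbf A$ determine a null vector from its first entry. We may therefore choose $\mathbf A\mathbf u=\mathbf 0$ with $u_1=1$. Choose $\alpha$ so that

$$g(z)=\big(z^{N-1-|\Gamma|}+\alpha\big)\prod_{\gamma\in\Gamma}(z-\gamma)=z^{N-1}+\sum_{l=0}^{N-2}g_lz^l$$

has $g_0=\boldsymbol\ell\mathbf u$. Let $\mathbf A^\circ\in\mathcal H$ be the companion matrix of $zg(z)$, with last row $(0,-g_0,\dots,-g_{N-2})$. Its first column is zero, and $\boldsymbol\ell^\circ=(g_0,\dots,g_{N-2},1)$ satisfies $\boldsymbol\ell^\circ\mathbf A^\circ=\mathbf 0$.

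Let $\mathbf F\in\mathcal L$ have first column $\mathbf u$, and $l$-th column $\mathbf e_l+(\ell^\circ_l-\ell_l)\mathbf e_N$ for $l\ge2$. Then $\boldsymbol\ell\mathbf F=\boldsymbol\ell^\circ$. Hence $\mathbf A'=\mathbf F\mathbf A^\circ\mathbf F^{-1}$ has the required eigenvalues and satisfies $\boldsymbol\ell\mathbf A'=\mathbf 0$.

Both $\mathbf A\mathbf F$ and $\mathbf A'\mathbf F$ belong to $\mathcal H$ and have zero first column. They can thus be written as $\mathbf U_1\mathbf J$ and $\mathbf U_2\mathbf J$, where $\mathbf U_1,\mathbf U_2\in\mathcal L$ and $\mathbf J$ is the upper shift matrix. Take $\mathbf U=\mathbf U_1\mathbf U_2^{-1}$. ∎

A *round* consists of $N$ consecutive steps with $\mathbf v(t)=\mathbf R\boldsymbol\eta(t)+\mathbf X\mathbf s(t)$. In the next lemma, $\mathbf v_i,\boldsymbol\eta_i,\mathbf s_i\in\mathbb R^N$ stack the values at bus $i$ over a round.

**Lemma 3.** *There are strictly lower triangular matrices $\mathbf C_i$, matrices $\mathbf S_i$ and row vectors $\boldsymbol\ell_i$, depending only on the feeder, such that the local rules*

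$$\mathbf s_i=\mathbf C_i\mathbf v_i+\mathbf S_i\boldsymbol\eta_i+\mu_i\mathbf e_N\tag{13}$$

*give $\boldsymbol\ell_i\mathbf v_i=(\mathbf X\boldsymbol\mu)_i$ at every bus, for all loads $\boldsymbol\eta$ and all $\boldsymbol\mu\in\mathbb R^n$.*

*Proof.* We work outward from the substation and maintain two properties. The matrix $\mathbf S_i\in\mathcal H$ has $-\rho_c$ as an eigenvalue for each child $c$, and $\boldsymbol\ell_i$ has last entry $1$. Start with $\mathbf S_0=\mathbf J-\rho_1\mathbf I$ and $\boldsymbol\ell_0=\mathbf e_N^\top$.

At bus $i$, write $\pi=\pi(i)$. Apply Lemma 2 to $\mathbf S_\pi+\rho_i\mathbf I$, the row $\boldsymbol\ell_\pi$, and the nonzero values of $\rho_i-\rho_c$ over the children of $i$. There are at most $\kappa-1=N-2$ such values. With the resulting $\mathbf U_i$, define

$$\mathbf S_i+\rho_i\mathbf I=\mathbf U_i^{-1}(\mathbf S_\pi+\rho_i\mathbf I),\qquad\boldsymbol\ell_i=\boldsymbol\ell_\pi\mathbf U_i^{-1}.$$

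Both properties persist, and $\boldsymbol\ell_\pi(\mathbf S_i+\rho_i\mathbf I)=\mathbf 0$. Set

$$\mathbf C_i=\frac{\mathbf I-\mathbf U_i^{-1}}{x_i}-\sum_{c:\,\pi(c)=i}\frac{\mathbf U_c-\mathbf I}{x_c}.$$

Let $\mathbf P_i,\mathbf Q_i,\bar\mu_i$ be the subtree sums of $\boldsymbol\eta_j,\mathbf s_j,\mu_j$. We prove by induction from the leaves that

$$\mathbf Q_i=\frac{\mathbf I-\mathbf U_i^{-1}}{x_i}\mathbf v_i+\mathbf S_i\mathbf P_i+\bar\mu_i\mathbf e_N.\tag{14}$$

If (14) holds at $i$, substituting it into (1) gives

$$\mathbf U_i^{-1}\mathbf v_i=\mathbf v_\pi+x_i(\mathbf S_i+\rho_i\mathbf I)\mathbf P_i+x_i\bar\mu_i\mathbf e_N.\tag{15}$$

Multiply by $\mathbf U_i$, use $\mathbf U_i\mathbf e_N=\mathbf e_N$, and apply (1) again to obtain

$$\mathbf Q_i=\frac{\mathbf U_i-\mathbf I}{x_i}\mathbf v_\pi+\mathbf S_\pi\mathbf P_i+\bar\mu_i\mathbf e_N.\tag{16}$$

Adding (13) at a bus to (16) for all its children gives (14) at that bus. This completes the induction.

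Finally, multiplying (15) by $\boldsymbol\ell_\pi$ gives $\boldsymbol\ell_i\mathbf v_i=\boldsymbol\ell_\pi\mathbf v_\pi+x_i\bar\mu_i$. Summing along the path from the substation yields $(\mathbf X\boldsymbol\mu)_i$. ∎

The rule (13) uses only past voltages. Replacing the voltages by readings, and $\boldsymbol\eta_i$ by predictions accurate to $O(\varepsilon)$, adds $O(\varepsilon)$ to (13). A round is a fixed linear system, so its outputs then change by $O(\varepsilon)$, uniformly in $\boldsymbol\eta$ and $\boldsymbol\mu$. Its voltages are $O(\max_t\|\boldsymbol\eta(t)\|+\|\boldsymbol\mu\|+\varepsilon)$.

### D. Computing subtree sums

**Lemma 4.** *Let $\mathcal A$ be a set of buses, none an ancestor of another. Given local inputs $\mu_j$, two rounds let every $i\in\mathcal A$ compute $\sum_{j\succeq i}\mu_j$ with error $O(\varepsilon)$.*

*Proof.* Let $\boldsymbol\omega$ be the indicator of $\mathcal A$, and put $\mathbf W=\mathbf B^\top\operatorname{diag}(\boldsymbol\omega)\mathbf B$. For $i\in\mathcal A$, the required sum is $(\mathbf W\boldsymbol\mu)_i$.

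The matrix $\mathbf X^{-1}\mathbf W\mathbf X^{-1}$ is the reduced Laplacian with line weights $\omega_i/x_i^2$. Define a diagonal matrix $\mathbf G$ by $\mathbf G_{11}=0$ and

$$\mathbf G_{ii}+\mathbf G_{\pi(i)\pi(i)}=\omega_i/x_i\qquad(i\ne1).$$

Then $\mathbf G\mathbf X^{-1}+\mathbf X^{-1}\mathbf G$ has the same off-diagonal entries as that Laplacian. Consequently, for some diagonal $\mathbf E$,

$$\mathbf W=\mathbf G\mathbf X+\mathbf X\mathbf G+\mathbf X\mathbf E\mathbf X.$$

The first round computes $\mathbf X\boldsymbol\mu$. The second uses the locally available input $\mathbf G\boldsymbol\mu+\mathbf E\mathbf X\boldsymbol\mu$. Adding $\mathbf G\mathbf X\boldsymbol\mu$ to its output gives $\mathbf W\boldsymbol\mu$. ∎

### E. Proof of Theorem 3

Put

$$T=2mN,\qquad d=(\kappa-1)T=2(\kappa^2-1)m,\qquad\lambda=\varepsilon^{1/(d+1)}.$$

Frame $k\ge0$ consists of the times $kT+1,\dots,(k+1)T$.

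*Nominal loads.* Set $\bar{\mathbf p}=\mathbf 0$ up to time $T$. At time $kT$, bus $j$ predicts its load throughout frames $k$ and $k+1$, with error at most $2T\varepsilon$. This is possible because $h\ge2T$. It rounds the predictions for frame $k+1$ to $\lambda\mathbb Z$ and calls them $\bar p_j(t)$. The increments of $\bar{\mathbf p}$ are $O(1)$, and $\boldsymbol\eta=\mathbf p-\bar{\mathbf p}$ is $O(\lambda)$ from frame $1$ on.

We show by induction that bus $i$ knows $(\mathbf D\bar{\mathbf p}(t))_i$ exactly for the current frame. This is true in frame $0$. The buses apply

$$\mathbf q(t)=-\mathbf D\bar{\mathbf p}(t)+\mathbf s(t),$$

so that $\mathbf v=\mathbf R\boldsymbol\eta+\mathbf X\mathbf s$. Each bus can predict its own $\eta_j$ over the frame to within $O(\varepsilon)$. The frame therefore provides $2m$ rounds.

*Messages.* Fix a transition bus $i$. For each ratio $\rho\ne\rho_i$ among its child lines, let $\mathcal D_\rho$ be the union of the subtrees fed by the child lines of that ratio. By (4), it suffices for $i$ to learn the integers

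$$\sum_{j\in\mathcal D_\rho}\frac{\bar p_j(t)-\bar p_j(t-1)}{\lambda}\tag{17}$$

for every such $\rho$ and every $t$ in the next frame. There are at most $d$ of them.

Choose an odd integer $b=O(1/\lambda)$ greater than twice the largest possible magnitude of these sums and their summands. Assign each pair $(\rho,t)$ its own digit position in $\{0,\dots,d-1\}$. Bus $j\in\mathcal D_\rho$ forms the integer $a_{ij}$ whose signed base-$b$ digits at the positions $(\rho,t)$ are its summands, with all other digits zero. Put $a_{ij}=0$ for the remaining buses. Then $|a_{ij}|\le b^d$, and the signed digits of $\sum_{j\succeq i}a_{ij}$ are the integers (17).

*Transmission.* The *level* of a transition bus is the number of transition buses on its path from the substation, including itself. There are $m$ levels, and no bus is an ancestor of another at the same level.

For each level, apply Lemma 4 with $\mu_j=C\varepsilon a_{ij}$, where $i$ is the bus of that level with $j\succeq i$. Take $\mu_j=0$ if there is no such bus. The error bound in Lemma 4 does not depend on the inputs. For a sufficiently large constant $C$, rounding therefore recovers each integer $\sum_{j\succeq i}a_{ij}$ exactly. This uses $2m$ rounds and completes the induction.

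The inputs have size $O(\varepsilon b^d)=O(\lambda)$. Hence $\mathbf v=O(\lambda)$ from frame $1$ on. ∎

## VI. Case Study

We evaluate the bounds analytically on two families of feeders. All reactances equal $1$, and all ratios equal $1$ or $2$.

### A. A trunk with laterals

Take a trunk of $M$ lines of ratio $1$, and attach one line of ratio $2$ to each trunk bus. Proposition 1, applied at the last trunk bus, gives $V_1(\varepsilon)\ge1/4$. Corollary 1 gives $V_h(\varepsilon)=\Theta(\varepsilon^{1/(M+1)})$ for every $h\ge2$. For $M=1$, this is a square-root law on a two-bus feeder.

Here $\Lambda\le6$ and $\delta=\chi_k=1$, so $K\le49$ for all $M$. By (6), achieving $V+\varepsilon\le2^{-b}/49^2$ requires

$$\varepsilon\le2^{-b(M+1)}.$$

Beyond a threshold independent of $M$, each further bit of voltage regulation raises the required meter accuracy by $M+1$ bits. With shared predictions, it costs one bit of prediction accuracy.

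### B. Parallel branches

Now attach $M$ branches to bus $1$, whose incoming line has ratio $1$. Each branch is a line of ratio $1$ followed by a line of ratio $2$. There are again $M$ transition buses, but $m=1$ and $\kappa=2$.

Theorem 3 gives $V_{12}(\varepsilon)=O(\varepsilon^{1/7})$ for every $M$, with a constant that may depend on $M$. Thus the exponent stays bounded away from zero, whereas on the trunk it tends to zero.

## VII. Conclusion

On a known linearized radial feeder with unlimited reactive power, local predictions two steps ahead make the voltage deviation vanish as predictions and meters become exact. The required accuracy depends on the conductor changes. The optimal exponent is exactly $1/(M+1)$ when the transition buses lie on a uniform trunk. With sufficiently long predictions and bounded $\kappa$, it has order $1/m$ on every radial feeder.

The exact exponent for general trees remains open, as does the need for the dependence on $\kappa$. The lower bound relies on meter errors and does not address exact meters. The controllers use exact line parameters and a common clock, and they serve to establish what is attainable. The lower bound applies equally to adaptive and learned controllers: when loads at different buses are unrelated, better local predictions cannot by themselves remove the nonlocal term.
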